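# Newton's method is not strongly polynomial for the generalized maximum balanced flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *generalized maximum balanced flow problem* (GMBF) is Minoux's maximum balanced flow problem in a network with gains. Nakayama and Su solve it by a binary search followed by one Newton step. They use $O(m\log B)$ generalized maximum flow computations, where $m$ is the number of arcs and $B$ bounds the data. Without gains, Radzik's analysis shows that repeating the Newton step removes the dependence on $B$.

We show that this fails with gains. Newton's method, started at the unbalanced maximum flow value, takes exactly $2^{k-1}$ steps on an acyclic network with $4k+4$ arcs, one common balancing rate and $\Theta(2^k)$-bit data. For all large $m$ and all $B\ge2$, every adaptive mixture of five standard bracketing rules, started between zero and that value, needs $\Omega(\min\{m\log B,2^{cm}\})$ steps in the worst case, where $c>0$ is a constant.

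We also show that the central path of (GMBF) always has straight line complexity polynomial in $m$, whereas minimizing the flow on one arc under the same constraints can make it exponential. All the lower bounds come from one network whose input–output relation is a polygon inscribed in a hyperbola.

## 1. Problem (GMBF)

Let $G=(V,A)$ be a directed graph with $m$ arcs, in which no arc enters the source $s$ or leaves the sink $t$. An arc $a$ has an integer capacity $u(a)\ge0$, a rational gain $\gamma(a)>0$, a rational balancing rate $\alpha(a)\in(0,1]$ and an integer offset $\beta(a)$. The integer $B\ge2$ bounds the absolute values of all these integers, numerators and denominators. Logarithms are to base 2.

Write $\delta^+v$ and $\delta^-v$ for the arcs leaving and entering $v$. A function $f:A\to\mathbf R$ is *conserving* if
$$\sum_{a\in\delta^+v}f(a)=\sum_{a\in\delta^-v}\gamma(a)f(a)\qquad(v\ne s,t).$$
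Its value is $\mathrm{val}(f)=\sum_{a\in\delta^-t}\gamma(a)f(a)$. A *balanced flow* is a conserving $f$ with
$$0\le f(a)\le u(a),\qquad f(a)\le\alpha(a)\,\mathrm{val}(f)+\beta(a)\qquad(a\in A).\tag{1.1}$$
Problem (GMBF) asks for a balanced flow of maximum value $z^*$. Let $U_0$ be the maximum value when the last inequality of (1.1) is dropped.

Suppose $\beta\ge0$. For $z\ge0$, let $F(z)$ be the maximum value of a conserving $f$ with $0\le f(a)\le\min\{u(a),\alpha(a)z+\beta(a)\}$. Evaluating $F(z)$ is one generalized maximum flow computation.

**Proposition 1** [Nakayama and Su, 2000]
Let $\beta\ge0$. The function $F$ is continuous, nondecreasing, concave and piecewise linear, and $z^*$ is its largest fixed point. A basic optimal dual solution at $z$ gives a line $z'\mapsto Cz'+D$ that lies above $F$ and meets it at $z$. Here $C\ge0$, and $C$ and $D$ are integer multiples of $1/\Gamma$ for an integer $\Gamma\le B^{3m}$ depending only on the network. □

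A *tangent* at $z>0$ is any line lying above $F$ and meeting it at $z$. The tangent at $0$ is the line of the first piece of $F$. A *Newton step* moves to the fixed point $D/(1-C)$ of a tangent.

With unit gains, the analysis of [Radzik, 1992] bounds the number of Newton steps by a polynomial in $m$. A look-ahead variant is strongly polynomial on the subproblems with gains that arise in two-variable-per-inequality feasibility [Dadush et al., 2020]. Parametric generalized flows can have exponentially many cornerpoints [Ruhe, 1988]. That alone does not make Newton's method slow, since ordinary parametric cuts can also have superpolynomially many [Carstensen, 1983]. We need cornerpoints and slopes that both range over exponentially many orders of magnitude.

We next recall the measure used for central paths. For a linear program $\min\{c^\top x:Kx=b,\ x\ge0\}$ with $\nu$ variables and a finite optimum, let $x_i^{\max}(g)$ be the supremum of $x_i$ over the feasible points within $g$ of optimal. This function is concave and nondecreasing. Its *straight line complexity* $\mathrm{SLC}_\eta(x_i^{\max})$, for $0<\eta\le1$, is the least number of pieces of a continuous piecewise linear $h$ with $\eta x_i^{\max}\le h\le x_i^{\max}$ on $[0,\infty)$.

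**Theorem 2** [Allamigeon et al., 2018, 2025]
Suppose the program and its dual are strictly feasible.

(a) There is an interior point method that, from a well-centered starting point, reaches an optimum in $O(\sqrt\nu\log(2\nu/\eta)\sum_i\mathrm{SLC}_\eta(x_i^{\max}))$ iterations, for every $\eta$.

(b) Let $0<\theta<1$. Consider a polygonal path in the wide neighborhood, where every complementary product is at least $1-\theta$ times their average. If it runs from a sufficiently large to a sufficiently small duality gap, it has at least $\max_i\mathrm{SLC}_\eta(x_i^{\max})$ segments, where $\eta=(1-\theta)/(2\nu)$. □

Part (b) is stated in this form in [Kaul and Végh, 2026, Proposition 1].

**Theorem 3** [Dadush et al., 2024]
There is a polynomial $p$ with the following property. If each column of $K$ has at most one positive and at most one negative entry, so that the program is a minimum cost generalized flow problem, then $\mathrm{SLC}_{1/p(\nu)}(x_i^{\max})\le p(\nu)$ for all $i$. □

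Exponential straight line complexity is known for general linear programs [Allamigeon et al., 2018] and for Markov decision processes [Kaul and Végh, 2026]. Balancing adds just one variable, the flow value, to a generalized flow problem. Section 4 shows that Theorem 3 survives this addition when that variable is the objective, and can fail otherwise.

Our lower bounds concern methods, not the complexity of (GMBF) itself. Strongly polynomial algorithms for all linear programs have recently been announced; see [Li et al., 2026].

## 2. Hyperbola Network

Put $Q_j=2^{2^j}$, so that $Q_{j+1}=Q_j^2$. The construction below nests its terminals as in [Zadeh, 1973]. Its gains make each level act as a reflection, in the manner of [Ben-Tal and Nemirovski, 2001] and [Kaibel and Pashkovich, 2011].

**Input:** an integer $k\ge0$
**Output:** a network $H_k$ with terminals $s_k,t_k$ and capacities $w$

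**Step 1: Initialization.** $H_0$ is one arc $(s_0,t_0)$ with gain 1 and capacity 1.

**Step 2: Reflection.** For $j=0,\dots,k-1$, obtain $H_{j+1}$ from $H_j$ by adding two vertices and four arcs:

| arc | gain | capacity $w$ |
|---|---|---|
| $(s_{j+1},s_j)$ | $1$ | $Q_j-1$ |
| $(t_j,t_{j+1})$ | $Q_j$ | $Q_j-1$ |
| $(s_{j+1},t_j)$ | $1/Q_j$ | $Q_j(Q_j-1)$ |
| $(s_j,t_{j+1})$ | $1$ | $Q_j-1$ |

The network $H_k$ is acyclic and has $4k+1$ arcs. A *flow of $H_k$* is conserving away from $s_k,t_k$ and satisfies $0\le f\le w$. If it takes $I$ units from $s_k$ and delivers $J$ units to $t_k$, its *state* is $(X,Y)=(1+I,\ Q_k-J)$.

**Proposition 4**
The set of states of $H_k$ is
$$\Pi_k=\mathrm{conv}\{(2^i,\ Q_k2^{-i}):i=0,1,\dots,2^k\}.$$

*Proof.* For $k=0$ both sets are the segment from $(1,2)$ to $(2,1)$. Assume the claim for $j$ and put $Q=Q_j$.

Take a flow of $H_{j+1}$ with state $(X',Y')$. Let $f_1,\dots,f_4$ be its values on the new arcs, in the order of the table, and let $(X,Y)$ be the state of its restriction to $H_j$. Then
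$$X=1+f_1-f_4,\qquad Y=Q-f_2+f_3/Q,$$
$$X'=1+f_1+f_3,\qquad Y'=Q^2-Qf_2-f_4.$$
It follows that
$$X'+Y'=X+QY,\qquad X'-X=f_3+f_4\ge0,\qquad Y'-X=Q^2-1-Qf_2-f_1\ge0.$$
So $(X',Y')$ lies on the segment from $(X,QY)$ to $(QY,X)$. The linear maps $(X,Y)\mapsto(X,QY)$ and $(X,Y)\mapsto(QY,X)$ send the vertices of $\Pi_j$ onto those of $\Pi_{j+1}$ with $i\le2^j$ and $i\ge2^j$, respectively. Hence $(X',Y')\in\Pi_{j+1}$.

Conversely, take a flow of $H_j$ with state $(X,Y)\in\Pi_j\subseteq[1,Q]^2$. Extend it by
$$(f_1,f_2,f_3,f_4)=(X-1,\ Q-Y,\ 0,\ 0)\quad\text{or}\quad(Q-1,\ Q-1,\ Q(Y-1),\ Q-X).$$
Both extensions are flows of $H_{j+1}$, with states $(X,QY)$ and $(QY,X)$. So every vertex of $\Pi_{j+1}$ is a state, and the set of states is convex. □

From now on let $k\ge1$, $Q=Q_k$ and $R=\sqrt Q=Q_{k-1}$. The lower boundary of $\Pi_k$ is the graph of
$$\varphi(X)=\frac{Q(3p-X)}{2p^2}\qquad(p\le X\le2p,\quad p=1,2,4,\dots,Q/2).\tag{2.1}$$
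This function is convex and decreasing on $[1,Q]$, with slopes at least $-Q/2$. It satisfies $\varphi(X)\ge Q/X$, and its only fixed point is $R$.

## 3. Bracketing Algorithms

Throughout this section $\beta\ge0$. A *bracketing algorithm* has the following form. It may choose its rule afresh each time, even with full knowledge of the network.

**Input:** a network with $\beta\ge0$
**Output:** $z^*$

**Step 1: Initialization.** Set $L\leftarrow0$ and $U\leftarrow U_0$. Stop if $U=z^*$.

**Step 2: Trial.** Choose $z\in[L,U]$ by one of these rules:

- (R1) the midpoint $(L+U)/2$;
- (R2) the crossing point of tangents at $L$ and $U$;
- (R3) the fixed point $z'$ of a tangent at some $y\in\{L,U\}$;
- (R4) the look-ahead point $2z'-y$, with $y,z'$ as in (R3);
- (R5) the fixed point of the chord of $F$ over $[L,U]$.

**Step 3: Update.** Stop if $z=z^*$. Otherwise set $L\leftarrow z$ if $F(z)\ge z$ and $U\leftarrow z$ if not, and return to Step 2.

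Rules (R1)–(R3) all occur in the algorithm of Nakayama and Su, and (R4) is the look-ahead of [Dadush et al., 2020]. *Newton's method* always applies (R3) at $U$.

Call a network *$k$-hyperbolic* if there are $\kappa>0$ and a decreasing affine function $X=X(z)$, with $X(0)=Q$ and $1<X(U_0)<2$, such that
$$F(z)-z=\kappa\,(X-\varphi(X))\qquad\text{whenever }1\le X\le Q.\tag{3.1}$$
In such a network $X(z^*)=R$.

**Proposition 5**
On a $k$-hyperbolic network, every bracketing algorithm makes at least $(2^{k-1}-1)/3$ trials.

*Proof.* We work in the coordinate $X$. Before termination, the images of $U$ and $L$ satisfy $X_U<R<X_L$. Put $\rho=\max\{X_U,\ Q/X_L\}$. We claim that the image $x$ of the next trial satisfies
$$\min\{x,\ Q/x\}\le5\rho.\tag{3.2}$$

By (3.1), a tangent of $F$ corresponds to a supporting line $\ell$ of $\varphi$, and its fixed point corresponds to the fixed point of $\ell$. If $\ell$ supports $\varphi$ at $X$, it is a convex combination of lines (2.1) with $p\le X\le2p$. Hence $\ell$ is decreasing, and
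$$\ell(3X)\le0,\qquad 0<\ell(0)\le3Q/X.$$
Let $\ell_U,\ell_L$ be the lines used at $X_U,X_L$.

*Rule (R1).* Here $x\ge X_L/2$.

*Rule (R2).* We have $\ell_U(x)=\ell_L(x)\ge\varphi(X_L)>0$, so $x<3X_U$.

*Rules (R3), (R4) at $U$.* The fixed point $x'$ of $\ell_U$ is below $3X_U$, so $2x'-X_U<5X_U$.

*Rules (R3), (R4) at $L$.* Since $\ell_L(X_L)<X_L$, the fixed point $x'$ of $\ell_L$ lies in $(0,X_L)$. Thus $2x'-X_L<x'\le\ell_L(0)\le3Q/X_L$.

*Rule (R5).* If $X_U>R/2$, then (3.2) holds because its left side is at most $R$. Otherwise
$$h_U:=\varphi(X_U)-X_U\ge\frac{Q}{2X_U},\qquad 0<h_L:=X_L-\varphi(X_L)\le X_L.$$
Therefore
$$x=\frac{X_Uh_L+X_Lh_U}{h_L+h_U}\ge\frac{X_Lh_U}{X_L+h_U}\ge\tfrac12\min\{X_L,h_U\}\ge\frac{Q}{4\rho}.$$

This proves (3.2), so a trial multiplies $\rho$ by at most 5. Initially $\rho<2$, and the last trial has $x=R$. The number $T$ of trials thus satisfies $2\cdot5^T\ge R=2^{2^{k-1}}$. □

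Define $N_k$ by taking $H_k$ with $u=w$ and adding three arcs:

| arc | gain | capacity |
|---|---|---|
| $(s,s_k)$ | $Q-1$ | $1$ |
| $e=(s_k,t)$ | $1$ | $Q$ |
| $(t_k,t)$ | $1/Q$ | $Q$ |

Every arc has rate $\alpha=Q/(Q+1)$. Put $\beta(e)=0$ and $\beta(a)=u(a)$ for $a\ne e$, so that only the balancing constraint of $e$ matters.

**Proposition 6**
The network $N_k$ is $k$-hyperbolic, with $X=Q-\alpha z$ and $\kappa=1/Q$.

*Proof.* Suppose $e$ carries $y\in[0,Q-1]$ units. Then at most $Q-1-y$ units enter $H_k$. By Proposition 4, the largest possible value is
$$y+1-\varphi(Q-y)/Q.\tag{3.3}$$
This increases with $y$, because the slopes of $\varphi$ are at least $-Q/2$. For $1\le X\le Q$ the best choice is therefore $y=\alpha z=Q-X$. Since $z-\alpha z=\alpha z/Q=1-X/Q$, we obtain (3.1).

Without balancing, the best choice is $y=Q-1$. So $U_0=Q-1$ and $X(U_0)=2Q/(Q+1)\in(1,2)$. □

The next proposition trades large numbers for additional arcs.

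**Proposition 7**
Let $P\ge2$ be a power of two and $q\ge1$ an integer. Let $\omega\in(0,1)$ be a multiple of $2^{-q}$, and let $b$ be an integer with $|b|\le q$ and $2^b\omega\le1$. An arc with gain $2^b$ and capacity $\omega$ can be replaced by an acyclic network with the same input–output relation, at most $4\lceil q/\log P\rceil$ arcs, $\beta\ge0$ and data bounded by $P$. The same holds for capacity $\omega z$ in the range $0\le z\le1$.

*Proof.* Put $r=\lceil q/\log P\rceil$ and write $\omega=\sum_{i=1}^rd_iP^{-i}$ with digits $0\le d_i<P$. Let $v_0$ be the tail of the arc. For $1\le i\le r$, add an arc $(v_{i-1},v_i)$ of gain $P$ and an arc $(v'_i,v'_{i-1})$ of gain $1/P$, both of capacity $P$. For each $d_i\ne0$, add a *rung* of gain 1:

- for capacity $\omega$, the arc $(v_i,v_i')$ with $u=d_i$;
- for capacity $\omega z$, the arc $(v_{i-1},v'_{i-1})$ with $u=1$, $\alpha=d_i/P$ and $\beta=0$.

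Every path from $v_0$ to $v_0'$ has gain 1. The $i$th rung passes up to $d_iP^{-i}$, respectively $d_iP^{-i}z$, units as measured at $v_0$. When all rungs are full, the other arcs carry at most $P$. So the total capacity is $\omega$, respectively $\omega z$.

Finally, join $v_0'$ to the head by a path of $r$ arcs of capacity 1. Choose their gains to be powers of two in $[1/P,P]$, all on the same side of 1, with product $2^b$. Flows on this path are at most $\max\{\omega,2^b\omega\}\le1$. Every arc whose rate has not been specified gets $\alpha=1$ and $\beta=u$. □

The matching upper bound is Radzik's argument combined with Proposition 1.

**Proposition 8**
With tangents taken from basic dual solutions, Newton's method makes $O(m\log B)$ trials.

*Proof.* At an iterate $z_i>z^*$ with tangent $C_iz+D_i$, put $g_i=1-C_i$ and $h_i=z_i-F(z_i)=g_iz_i-D_i>0$. Since $D_i\ge F(0)\ge0$, we have $0<g_i\le1$. The tangent lies above $F$, so $z_{i+1}=D_i/g_i\ge z^*$.

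If also $z_{i+1}>z^*$, concavity gives $h_i\ge h_{i+1}+g_{i+1}h_i/g_i$, and hence $h_{i+1}g_{i+1}\le h_ig_i/4$. On the other hand, $g_{i+1}\ge1/\Gamma$ and
$$h_{i+1}=(g_{i+1}D_i-g_iD_{i+1})/g_i\ge1/\Gamma^2.$$
The bound follows from $h_0g_0\le U_0\le mB^2$. □

**Theorem 9**
On $N_k$, which is acyclic and has $4k+4$ arcs and data bounded by $2^{2^k}+1$, Newton's method makes exactly $2^{k-1}$ trials. This remains true when all offsets $\beta(a)$ are set to zero.

*Proof.* Suppose an iterate has $p<X<2p\le R$, with $p$ a power of two. Its tangent is unique, and by (2.1) the next iterate has
$$X^+=\frac{3pQ}{Q+2p^2}.$$
If $2p<R$, then $2p<X^+<3p$, so $X^+$ is interior to the next piece. If $2p=R$, then $X^+=R$. The method starts with $1<X<2$, so it makes one trial for each of the $\log R=2^{k-1}$ pieces between $1$ and $R$.

Now set all offsets to zero, which cannot increase $F$. For $1\le X\le R$ we have $\alpha z\ge Q-R$. The optimal flow in the proof of Proposition 6 carries at most $R(R-1)=Q-R$ on each arc of $H_k$. It carries $1$ on $(s,s_k)$ and $Q-\varphi(X)\le Q-R$ on $(t_k,t)$. It therefore remains feasible. So $F$ is unchanged in this range, and so are $z^*$ and all the iterates. □

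If $\varphi(X)$ is replaced by the hyperbola $Y=Q/X$, the Newton step becomes $Y\leftarrow(Y+Q/Y)/2$. In effect, the network makes Newton's method compute $\sqrt Q$ by Heron's rule from a very poor starting point.

**Theorem 10**
There is a constant $c>0$ with the following property. For every sufficiently large $m$ and every integer $B\ge2$, there is an acyclic network with at most $m$ arcs, $\beta\ge0$ and data bounded by $B$, on which every bracketing algorithm makes at least
$$c\cdot\min\{m\log B,\ 2^{cm}\}$$
trials. In particular, for $m\log B\le2^{cm}$, the worst case of Newton's method with basic dual solutions is $\Theta(m\log B)$ trials.

*Proof.* We first build a $k$-hyperbolic network with fractional capacities. In $H_k$, measure flow at $s_j$ and $t_j$ in units of $2Q_j$. The arc of $H_0$ then has capacity $1/4$. The four arcs of Step 2 in Section 2 get gains $Q_j,1,1,1/Q_j$. The first has capacity $(Q_j-1)/(2Q_j^2)$, and the others have capacity $(Q_j-1)/(2Q_j)$.

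Put $\bar z=1-1/Q$ and add:

- an arc $(s,s_k)$ with gain 1 and capacity $\bar z/2$;
- an arc $(s_k,t)$ with gain 1 and capacity $z/2$;
- an arc $(t_k,t)$ with gain $1/Q$ and capacity $1/2$;
- a path from $s$ to $t$ of two arcs with gain 1 and capacities $\bar zz/2$ and $\bar z^2/2$.

Let $0\le z\le\bar z$ and $X=Q(1-z)$. The flow through $s_k$ contributes (3.3) with $y=Qz$, divided by $2Q$. The last path contributes $\bar zz/2$. Hence
$$F(z)-z=\frac z2+\frac{Q-\varphi(X)}{2Q^2}+\frac{\bar zz}2-z=\frac{X-\varphi(X)}{2Q^2}.$$

Let $P$ be the largest power of two not exceeding $B$, so that $\log P\ge\frac12\log B$. Apply Proposition 7 to every arc, with $q=O(2^j)$ at level $j$ and $q=O(2^k)$ for the five added arcs. This leaves $F$ unchanged on $[0,\bar z]$.

At $z=\bar z$, the two capacities that depend on $z$ are implied by the constant capacities in series with them. Thus $U_0=F(\bar z)$ and
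$$X(U_0)=1+\frac{Q-1}{2Q}\in(1,2).$$
The resulting network is therefore $k$-hyperbolic. Its data are bounded by $B$, and it has at most $c_0(k+2^k/\log B)$ arcs for an absolute constant $c_0$.

Take the largest $k$ with $k\le m/(2c_0)$ and $2^k\le m\log B/(2c_0)$. For large $m$ we have $k\ge2$, so Proposition 5 gives at least $2^k/12$ trials. By maximality,
$$2^{k+1}>\min\{2^{m/(2c_0)},\ m\log B/(2c_0)\}.$$
This proves the lower bound, and Proposition 8 gives the last assertion. □

## 4. Central Path

In this section $\beta$ may have either sign. For a conserving $f$, let $x(f)\in\mathbf R^{3m}$ list the slacks of (1.1):
$$x_a=f(a),\qquad x'_a=u(a)-f(a),\qquad x''_a=\alpha(a)\,\mathrm{val}(f)+\beta(a)-f(a).$$
These vectors form an affine space whose nonnegative points correspond to the balanced flows. A linear objective thus gives a program in standard form with $\nu=3m$.

We first take the objective of (GMBF). Assume that balanced flows exist. Let $f^0$ and $f^1$ be balanced flows of largest and smallest value, and put
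$$x^0=x(f^0),\qquad x^1=x(f^1),\qquad\Delta=\mathrm{val}(f^0)-\mathrm{val}(f^1).$$
Let $K$ be the matrix of the homogeneous system
$$x_a+x'_a=0,\qquad -x_a-x''_a=0\qquad(a\in A),$$
$$\sum_{a\in\delta^-v}\gamma(a)x''_a-\sum_{a\in\delta^+v}x'_a=0\qquad(v\ne s).$$
Each column of $K$ has at most one positive and at most one negative entry. Its kernel consists of the vectors $(d,-d,-d)$ with $d$ conserving and $\mathrm{val}(d)=0$. These are exactly the differences $x(f)-x(\tilde f)$ for conserving $f,\tilde f$ of equal value.

Consider the auxiliary program
$$\text{(AUX):}\quad\text{Minimize }\sum_{j:\,x^1_j>0}\frac{y_j}{x^1_j}\quad\text{s.t.}\quad K(x-y)=Kx^0,\quad x,y\ge0,$$
where $y_j$ is omitted (taken as zero) when $x^1_j=0$. Its optimal value is 0, and Theorem 3 applies to it. Let $\xi_i(\lambda)$ be the supremum of $x_i$ over its feasible points of cost at most $\lambda$.

**Proposition 11**
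For (GMBF), every index $i$ and every $\lambda\in[0,1]$,
$$\tfrac12\,\xi_i(\lambda)\le x_i^{\max}(\lambda\Delta)\le3m\,\xi_i(\lambda).$$

*Proof.* Let $f$ be a balanced flow of value $z^*-\mu\Delta$ with $0\le\mu\le\lambda$. Put $x=x(f)+\mu x^0$ and $y=\mu x^1$. Then
$$x-y-x^0=x(f)-x\big((1-\mu)f^0+\mu f^1\big)\in\ker K.$$
So $(x,y)$ is feasible for (AUX), with cost at most $3m\lambda$. Since $\xi_i$ is concave and nonnegative, $x_i(f)\le\xi_i(3m\lambda)\le3m\,\xi_i(\lambda)$.

Conversely, let $(x,y)$ be feasible for (AUX) with cost at most $\lambda$. Then $y\le\lambda x^1$, and $x-y-x^0=(d,-d,-d)$ for a conserving $d$ of value zero. Put $f=(1-\frac\lambda2)f^0+\frac\lambda2f^1+\frac12d$. Then
$$x(f)=\tfrac12x+\tfrac12(1-\lambda)x^0+\tfrac12(\lambda x^1-y)\ge\tfrac12x\ge0.$$
So $f$ is a balanced flow of value $z^*-\lambda\Delta/2$ with $x_i(f)\ge x_i/2$. □

For the other objective, define a network $M_k$ with $4k+3$ arcs. Take $H_k$, put $t=t_k$, and give each of its arcs capacity $Q$ and rate $w(a)/Q$. Add an arc $(s,s_k)$ of capacity 1 and an arc $e=(s,t)$ of capacity $Q$, both with gain 1 and rate 1. All offsets are zero.

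The objective is to minimize $f(e)$. The zero flow is optimal, so the difficulty lies only in following the central path. Let $\sigma(g)$ be the maximum of the slack $x_e''=\mathrm{val}(f)-f(e)$ over balanced flows with $f(e)\le g$.

**Proposition 12**
In $M_k$ we have $\sigma(g)\le\sqrt{Qg}$ for all $g\ge0$. At the points $g_i=Q4^{-i}$ with $i=1,\dots,2^k$, we have $\sigma(g_i)\ge\frac12\sqrt{Qg_i}$.

*Proof.* A balanced flow of value zero is the zero flow. Let $f$ be a balanced flow of value $z>0$. The balancing constraints say that $Qf/z$ restricts to a flow of $H_k$. Let $(X,Y)$ be its state. Then
$$f(s,s_k)=\frac{(X-1)z}{Q}\le1,\qquad f(e)=z-\frac{(Q-Y)z}{Q}=\frac{Yz}{Q}.$$
Proposition 4 gives $XY\ge Q$, so $z^2\le Xz\,f(e)\le(z+Q)f(e)$. Therefore
$$(z-f(e))^2\le z\,(z-f(e))\le Qf(e).$$

For the second claim, take a flow of $H_k$ with state $(2^i,Q2^{-i})$ and multiply it by $2^{-i}$. Put $f(s,s_k)=1-2^{-i}$ and $f(e)=g_i$. This is a balanced flow of value $z=Q2^{-i}=\sqrt{Qg_i}\in[1,Q]$, and $z-f(e)=z(1-2^{-i})\ge z/2$. □

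**Theorem 13**
(a) There is a polynomial $\tilde p$ such that $\mathrm{SLC}_{1/\tilde p(m)}(x_i^{\max})\le\tilde p(m)$ for every feasible instance of (GMBF) and every $i$. Hence, on a strictly feasible instance and from a well-centered starting point, the method of Theorem 2(a) needs a number of iterations polynomial in $m$ alone.

(b) For the minimization of $f(e)$ over the balanced flows of $M_k$, which has $m=4k+3$ arcs and data bounded by $2^{2^k}$,
$$\mathrm{SLC}_\eta(\sigma)\ge\frac{2^{k-1}}{\log(8/\eta)}\qquad(0<\eta\le1).$$
Hence every polygonal path as in Theorem 2(b) has at least $2^{k-1}/\log(48m/(1-\theta))$ segments.

*Proof.* (a) If $\Delta=0$, then $x_i^{\max}$ is constant, so let $\Delta>0$. Program (AUX) has at most $6m$ variables. Theorem 3 gives a continuous piecewise linear $h$ with $\eta\xi_i\le h\le\xi_i$, where $1/\eta$ and the number of pieces are polynomial in $m$.

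The function $x_i^{\max}$ is constant for $g\ge\Delta$. By Proposition 11,
$$\frac{\eta}{6m}\,x_i^{\max}(g)\le\tfrac12\,h(\min\{g/\Delta,1\})\le x_i^{\max}(g)\qquad(g\ge0).$$
The middle function has at most one more piece than $h$. The dual is strictly feasible because the primal feasible set is bounded, so Theorem 2(a) applies to strictly feasible instances.

(b) We count the pieces needed to approximate a square root, as in [Kaul and Végh, 2026, Lemma 7]. Let $h$ be continuous and piecewise linear with $\eta\sigma\le h\le\sigma$, and put $r=\lfloor\log(8/\eta)\rfloor$. Write $g_i=Q4^{-i}$ for all integers $i$.

Suppose $h$ is affine on $[g_{i+r},g_{i-r}]$ for some $1\le i\le2^k$. Interpolation and Proposition 12 give
$$h(g_i)\le h(g_{i+r})+4^{-r}h(g_{i-r})\le2^{1-r}\sqrt{Qg_i}<\tfrac\eta2\sqrt{Qg_i}\le\eta\,\sigma(g_i),$$
a contradiction. So $h$ has a cornerpoint interior to each such interval. The intervals with $i=r,3r,5r,\dots\le2^k$ have disjoint interiors, and hence $h$ has at least $2^{k-1}/r$ pieces.

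It remains to check strict feasibility. Every arc of $H_k$ lies on a path from $s_k$ to $t_k$. Send a sufficiently small positive amount from $s$ along each such path, and choose $f(e)$ so that the value is 1. All slacks are then positive. The dual is strictly feasible as in (a), so Theorem 2(b) applies with $\nu=3m$. □
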